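# A Short Convergence Proof for GPS-ABT with Slowly Growing Action Sets

Claude

*Autonomous unpublished manuscript*

Abstract— **GPS-ABT, due to Seiler, Kurniawati and Singh, plans in POMDPs with continuous actions by running a pattern search on estimated Q-values. This paper proves its convergence with two short lemmas and a counting argument. It assumes a finite horizon, bounded rewards, discrete observations, convergence of the exact pattern search at every belief node, and $o(n/\log n)$ distinct actions in the first $n$ visits to a node. Without a resolution cutoff, the average return converges almost surely to the optimal value, and the recommended action is near-optimal at all but a vanishing fraction of visits. With a fine enough cutoff that leaves finitely many actions, both are eventually within any given tolerance. Examples show that the original claim is false without qualifications of this kind.**

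## I. INTRODUCTION

A robot that plans by simulation should make better decisions when it is given more time. This is hard to guarantee when actions are continuous, because the planner chooses new candidate actions using estimates that are still changing.

General Pattern Search in Adaptive Belief Tree (GPS-ABT) [11] is such a planner for Partially Observable Markov Decision Processes (POMDPs). At each belief, a Generalised Pattern Search (GPS) proposes actions and the UCB1 rule [1] samples among them. The main result of [11] is that the planner converges in probability to the optimal solution, provided that GPS would find the maximum of the true Q-function. Its proof extends the analysis of UCT [7] by a second induction, which tracks how often each vertex of the pattern search is active and treats ties separately.

This paper gives a proof that needs none of these ingredients. It rests on one observation: *when UCB1 selects a well-sampled action, all the competing actions are well sampled too.* At such a visit, the first steps of the pattern search are correct. The remaining visits are few, because each action can be selected only a few times before it is well sampled.

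The claim of [11] is false as literally worded, and the theorem proved here qualifies it in three ways.

1. The number of actions tried must grow slowly enough. All parameter settings in the experiments of [11] satisfy our condition.
2. Without a resolution cutoff, the recommendation may be poor at a vanishing fraction of visits. The average return has no such exceptions.
3. GPS must converge at every node, as the induction in [11] also requires. Convergence only at the beliefs reached by an optimal policy is insufficient.

A counterexample shows that each qualification cannot simply be dropped. On the other hand, our conclusions hold almost surely and for every positive exploration constant.

Section II gives background and earlier work. Section III describes the algorithm, and Section IV states the assumptions. Section V contains the theorem and its proof. Section VI presents the counterexamples, and Section VII summarises what is and is not settled.

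## II. RELATED WORK

### A. POMDP Background

Consider a POMDP with action space $A$, finite or countable observation space $O$, bounded rewards, initial belief $b_0$ and discount factor $\gamma\in(0,1]$. As in the proof in [11], the planning horizon is fixed and finite. Terminal states are treated as absorbing.

A *node* $b$ is a history of actions and observations, identified with the belief it induces. Its child under action $a$ and observation $o$ is $bao$. Let $R(b,a)$ be the expected reward and $p(o\mid b,a)$ the observation probability. The optimal value $V^*$ is zero at the horizon, and before it

$$Q(b,a)=R(b,a)+\gamma\sum_{o}p(o\mid b,a)V^*(bao),\qquad V^*(b)=\sup_{a\in A}Q(b,a). \tag{1}$$

The *return* from $b$ is the discounted sum of the rewards from $b$ to the horizon. By shifting and scaling, we may assume that rewards are nonnegative and all returns lie in $[0,1]$. The exploration constant is scaled accordingly.

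### B. Related Convergence Proofs

The closest work is [11]. We keep its backward induction on the belief tree and its comparison with GPS applied to the true Q-function. We know of no other convergence proof for GPS-ABT.

For finite action sets, [11] relies on the analyses of ABT [9], POMCP [13] and UCT [7]. Shah, Xie and Xu [12] point out that the UCT proof is incomplete, and they obtain finite-time bounds by using a polynomial exploration bonus. Polynomial bonuses also underlie results for continuous MDPs [2] and for POMDPs with continuous observations [8]. We keep the logarithmic bonus and seek no rate of convergence.

Several ideas used below are known. Counting the selections made before an action reaches a sample threshold is standard [1]. Cowan and Katehakis [4] and Fan and Glynn [5] analyse index policies along individual sample paths. Lisý et al. [10] pass almost sure error bounds up a game tree. Limiting the growth of the action set is the principle of progressive widening, as in [2]. Our contribution is a short argument for an active set that both gains and loses actions.

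## III. OVERVIEW OF GPS-ABT

We analyse the Monte Carlo estimates specified in [11]. The software implementation uses a different backup [6], which is not treated here.

Each episode starts from an independent draw from $b_0$ and descends the belief tree using the generative model. A *visit* to $b$ is an episode that selects an action at $b$ by rule (3) below. After $n$ visits, let $N(a)$ be the number of trials of $a$ at $b$, and let $\hat Q(b,a)$ be their average return. The value estimate is the average over all visits,

$$\hat V^*(b)=\frac1n\sum_{a:\,N(a)>0}N(a)\,\hat Q(b,a). \tag{2}$$

The possible states of GPS at $b$ form a rooted *search tree*. Each vertex $v$ carries a finite nonempty stencil $\mathfrak s_v\subseteq A$ and has one child for each action in $\mathfrak s_v$. The *active path* starts at the root. It continues from $v$ to the child of an action maximising $\hat Q(b,\cdot)$ on $\mathfrak s_v$ exactly when:

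- every action in $\mathfrak s_v$ has been tried at least $m_v$ times, where $1\le m_v<\infty$ is an arbitrary threshold for a sufficient estimate;
- the child has depth at most $\log_{c_{depth}}n$, where $c_{depth}>1$; and
- the *cutoff*, an optional lower limit on the resolution of GPS, does not stop the search at $v$.

The actions in the stencils on this path are *active*. The next visit selects an active action maximising the *index*

$$\hat Q(b,a)+c\sqrt{\frac{\ln n}{N(a)}},\qquad c>0. \tag{3}$$

The second term is the *bonus*. Untried actions have infinite index, and after one is selected a default policy completes the episode. The *recommended action* $\pi$ maximises $\hat Q(b,\cdot)$ among the tried active actions. Ties may be broken in any way that does not use the current hidden state.

In [11], the count $n$ also includes the episode that created $b$, which makes no difference below. That paper does not define $\hat V^*(b)$ explicitly, so we treat both (2) and the other natural reading, $\hat Q(b,\pi)$.

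## IV. DETAILS OF THE ASSUMPTIONS

### A. Convergence of the Pattern Search

A path from the root of the search tree is *exact* if each of its steps follows an action maximising the true function $Q(b,\cdot)$ on the current stencil. We say that *GPS converges at $b$* if every infinite exact path contains actions whose Q-values are arbitrarily close to $V^*(b)$. This is the hypothesis of [11, Lemma 1]. No continuity or uniqueness of the maximiser is required.

### B. Growth of the Action Set

The *growth condition* is that at most $K(n)$ distinct actions are tried in the first $n$ visits to any node, where $K\ge2$ is nondecreasing and

$$K(n)\ln n=o(n). \tag{4}$$

By the Appendix, this holds for Golden Section Search if $c_{depth}>2$, and for Compass Search in dimension $d$ if $c_{depth}>\min(2^d,2d+1)$. With a positive cutoff and bounded $A$, either method has only finitely many possible actions. Then $K$ can be taken constant, whatever $c_{depth}$ is.

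## V. CONVERGENCE TO OPTIMAL SOLUTION

**Theorem 1:** *In the setting of Sections II-A and III, suppose that GPS converges at every node. For each node $b$ and each $\varepsilon>0$ there is a depth $k$ with the following property. If the growth condition holds and no search tree is cut off at a depth less than $k$, then, almost surely on the event that $b$ is visited infinitely often:*

*(i) $|\hat V^*(b)-V^*(b)|\le\varepsilon$ for all large $n$;*

*(ii) both $Q(b,\pi)$ and $\hat Q(b,\pi)$ are within $\varepsilon$ of $V^*(b)$ at all but $O(K(n)\ln K(n))$ of the first $n$ visits.*

The implied constant and the meaning of "large" may depend on the sample path.

Without a cutoff, $\varepsilon$ is arbitrary. Thus $\hat V^*(b_0)\to V^*(b_0)$ almost surely, and hence in probability. The exceptions in (ii) number $o(n)$, and they are finite in number when $K$ is constant.

The first lemma says that overestimates are short-lived.

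**Lemma 1:** *Fix $b$ and $\varepsilon>0$. Almost surely there is an $m_0$ such that, for every $i$, the $i$-th distinct action $a$ tried at $b$ satisfies $\hat Q(b,a)\le Q(b,a)+\varepsilon$ whenever $N(a)\ge\max(m_0,\varepsilon^{-2}\ln i)$.*

*Proof:* We use the Hoeffding–Azuma inequality [3, Lemma A.7]. If, given the past, each $Y_j$ has nonpositive mean and lies in an interval of length one, then $\Pr(Y_1+\dots+Y_m>m\varepsilon)\le e^{-2m\varepsilon^2}$.

Let $Y_j$ be the $j$-th return of $a$ minus $Q(b,a)$, or zero if that trial never occurs. Condition on the earlier episodes and on the current actions and observations up to that trial. The hidden state has law $b$, and the rest of the episode follows some policy. No policy does better than an optimal one, so $Y_j$ has nonpositive conditional mean. Since

$$\sum_{i\ge1}\ \sum_{m\ge\varepsilon^{-2}\ln i}e^{-2m\varepsilon^2}\le\frac{1}{1-e^{-2\varepsilon^2}}\sum_{i\ge1}i^{-2}<\infty,$$

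the Borel–Cantelli lemma leaves only finitely many such pairs $(i,m)$ with $Y_1+\dots+Y_m>m\varepsilon$. ■

The second lemma says that GPS needs only finitely many accurate estimates.

**Lemma 2:** *Suppose that GPS converges at $b$, and let $\varepsilon>0$. For every large enough $k_0$ there is an $\eta\in(0,\varepsilon]$ with the following property. If the active path reaches depth $k_0$, and its actions down to that depth have estimates within $\eta$ of their Q-values, then its first $k_0$ steps are exact and $\hat Q(b,\pi)\ge V^*(b)-2\varepsilon$.*

*Proof:* Consider the finite exact paths that contain no action with $Q(b,a)\ge V^*(b)-\varepsilon$. They form a finitely branching tree with no infinite branch, which is finite by König's lemma. Let $k_0$ exceed all their lengths.

Take $\eta\le\varepsilon$ smaller than half of every nonzero difference between Q-values of actions at depth at most $k_0$. An action with the best estimate in its stencil then has the best Q-value there, so the first $k_0$ steps are exact. They therefore contain an action whose estimate is at least $V^*(b)-\varepsilon-\eta$. ■

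*Proof of Theorem 1:* Rule (3) has two elementary consequences.

**(U1)** For fixed $M$ and large $n$, if the selected action has $N\ge M$, then so does every active action. Indeed, estimates differ by at most one, while the difference in bonus between a count below $M$ and a count of at least $M$ tends to infinity.

**(U2)** For $n\ge2$, the count $N(\pi)$ is at least that of the selected action. Indeed, if the selected action has been tried, it has no larger an estimate than $\pi$ and no smaller an index, hence no smaller a bonus.

We use backward induction from the horizon, where returns and optimal values are zero. It suffices to prove the theorem with $5\varepsilon$ in place of $\varepsilon$. Take $k_0$ and $\eta$ from Lemma 2, and let $F$ be the finite set of actions at depth at most $k_0$ in the search tree at $b$.

*Step 1: the estimates on $F$.* For each $a\in F$, choose a finite set $O_a$ of observations of positive probability, with total probability at least $1-\eta/3$. Take $k\ge k_0$ large enough that (i) holds with tolerance $\eta/3$ at each of the finitely many children $bao$ with $a\in F$ and $o\in O_a$.

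Suppose that $a\in F$ is tried infinitely often. Its successive reward–observation pairs are independent and identically distributed, and every trial after the first continues to the corresponding child. Discard the nonnegative returns from children outside $O_a$. The strong law of large numbers and (1) give

$$\liminf\hat Q(b,a)\ge R(b,a)+\gamma\sum_{o\in O_a}p(o\mid b,a)\Big(V^*(bao)-\frac\eta3\Big)\ge Q(b,a)-\frac{2\eta}3 .$$

Lemma 1 with tolerance $\eta$ gives the upper bound. Hence there is an $M$ such that every $a\in F$ has an $\eta$-accurate estimate whenever $N(a)\ge M$. For actions of $F$ tried only finitely often, take $M$ above their final counts.

Enlarge $M$ to exceed the $m_0$ of Lemma 1 for tolerance $\varepsilon$, and all thresholds $m_v$ down to depth $k_0$. If $n$ is large and the selected action has $N\ge M$, then by (U1) the active path reaches depth $k_0$ with accurate estimates. By Lemma 2, for all large $n$,

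$$N(\text{selected action})\ge M\quad\Longrightarrow\quad\hat Q(b,\pi)\ge V^*(b)-2\varepsilon. \tag{5}$$

*Step 2: the recommended action.* Put $L=M+\varepsilon^{-2}\ln K(n)$. At most $K(n)(L+1)$ of the first $n$ visits select an action whose count is below $L$. At the other visits, apart from a fixed number of early ones, (5), (U2) and Lemma 1 give

$$V^*(b)-2\varepsilon\le\hat Q(b,\pi)\le Q(b,\pi)+\varepsilon\le V^*(b)+\varepsilon .$$

This proves (ii).

*Step 3: the value estimate.* Let $n$ be large and put $C=(1+c^2)/\varepsilon^2$. Consider any action with $N(a)>1+C\ln n$. When it was last selected, its count exceeded $C\ln n$, so (5) applied and its bonus was at most $\varepsilon$. Its index was at least that of $\pi$, so its estimate was at least $V^*(b)-3\varepsilon$. The last return changed this estimate by at most $1/N(a)\le\varepsilon$. Together with Lemma 1, where $i\le n$, this yields

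$$V^*(b)-4\varepsilon\le\hat Q(b,a)\le V^*(b)+\varepsilon .$$

All other actions have total weight at most $K(n)(1+C\ln n)/n$ in (2). This tends to zero by (4), which proves (i). ■

The same argument covers the following variants.

*Finite and hybrid action spaces.* If $A$ is finite, taking every stencil equal to $A$ gives almost sure convergence of ordinary ABT. We claim no novelty for this case. For a hybrid space, add the finitely many discrete actions to $F$ and count them as belonging to every path.

*Local maxima.* Suppose that GPS converges at all nodes below $b$, but possibly not at $b$. Let $\ell$ be the infimum, over infinite exact paths, of the supremum of $Q(b,\cdot)$ along the path. Lemma 2 and the lower bounds in Steps 2 and 3 hold with $\ell$ in place of $V^*(b)$. Also, the first $k_0$ steps of the active path are exact at all but $O(K(n))$ of the first $n$ visits. So if exact GPS converges to local maxima of a continuous $Q(b,\cdot)$, GPS-ABT does at least as well as the worst of them, in the sense of these bounds.

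*Heuristic default values.* If $O$ is finite, any bounded heuristic may replace the default policy, after a common normalisation. Only Lemma 1 needs attention. Apply it to the returns that a default policy would have produced. These differ from the recorded returns only in episodes that invoke the heuristic.

Such episodes make up $o(n)$ of the first $n$ visits, uniformly over nodes. Indeed, if their number is at most $\delta m+C_\delta$ in $m$ visits to any child, it is at most $\delta n+(1+|O|C_\delta)K(n)$ at the parent. The two averages therefore differ by $o(1)$ as $N(a)\to\infty$, uniformly in $a$.

## VI. COUNTEREXAMPLES

All three examples use Golden Section Search on $[0,1]$ (Appendix A), with $m_v=1$, no cutoff and any $c>0$. The root stencil is $\{\phi^2,\phi\}$, where $\phi=(\sqrt5-1)/2$. Rewards are left unnormalised.

The first and third examples are deterministic two-step problems with $\gamma=1$. The first action $a$ earns nothing, and the second action $u$ earns $f(a,u)$. Any other discount factor only rescales them.

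### A. Fast Growth

Let $c_{depth}=1.1$, let the default policy play $u=0.52$, and set

$$f(a,u)=3-a-50(3-2a)\,|u-\tfrac12| .$$

Then $Q(b_0,a)=3-a$. Every Q-function is continuous and strictly unimodal, so GPS converges at every node.

The first trial of $a$ returns $a>0$. The second uses $u\in\{\phi^2,\phi\}$ and returns less than $-1$, which makes the estimate negative. We claim that the action $\phi$, though always active, is never tried twice.

As long as $\phi$ has been tried only once, its index exceeds that of every twice-tried action, so no action receives a third trial. Suppose that a previously tried action $x$ is selected during this period, after $n\ge2$ visits. No active action is untried, so the active path has depth $D=\lfloor\log_{1.1}n\rfloor$. Moreover, $x$ is the largest once-tried active action. It wins every comparison in which it appears, and so lies in the last stencil.

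The right endpoint $y$ of the last bracket satisfies $x<y\le x+\phi^D$. It is either $1$ or an active action, and in the latter case it must have been tried twice. Hence the least element of $\{1\}\cup\{a:N(a)=2\}$ falls by at most $\phi^D\le2n^{-5}$ at this visit. Since $\sum_{n\ge2}2n^{-5}<0.1$, every such $x$ exceeds $0.9>\phi$. This proves the claim.

All returns are therefore at most $1$, whereas $V^*(b_0)=3$. After the first two visits, $\pi\ge\phi$ forever, whereas the optimal action is $0$. The step of [11] that fails is the inference that an action which is active with positive frequency is selected infinitely often.

### B. Exceptional Visits

Take a one-step problem with $c_{depth}=4$, a hidden state $\xi$ uniform on $\{-1,1\}$, and reward

$$-|a-\tfrac12|+10\,\xi\max(0,\tfrac13-a).$$

The hypotheses of Theorem 1 hold, and $V^*(b_0)=0$. The two root actions always have equal estimates. Break this tie in favour of $\phi^2$ when $n=4^j$ with $j\ge1$, and in favour of $\phi$ otherwise. Break all other ties by a fixed order.

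At $n=4$ the action $\phi^3$ is tried, and with probability $1/2$ it returns more than $0.7$. On this event, the left branch continues inside $(0,\phi^2)$, which the right branch never enters. At each later $n=4^j$, the left branch gains a vertex with an untried action. That action is selected, so $\phi^3$ keeps its estimate.

At all these times $\hat Q(b_0,\pi)>0.7$. This forces $\pi<1/3$, and hence $Q(b_0,\pi)<-1/6$. Thus, under the arbitrary tie-breaking allowed in [11], neither quantity in (ii) need converge in probability.

### C. Beliefs off the Optimal Policy

Take any $c_{depth}>1$, let the default policy play $u=1/2$, and set

$$f(a,u)=\max\{(a-\tfrac13)u,\ (2-a)(1-3u)\}.$$

Then $Q(b_0,a)=2-a$ and $f(0,\cdot)$ is strictly decreasing. So the Q-function is continuous with a single maximum at both beliefs where the optimal policy acts.

For $a,u\ge\phi^2$ we have $f(a,u)=(a-\frac13)u$. After any first action $a\ge\phi^2$, the second search therefore prefers $\phi$ to $\phi^2$ and never leaves $[\phi^2,1]$. Every return after $a=\phi^2$ is below $0.05$, and every return after $a=\phi$ is above $0.1$. Hence the first search never leaves $[\phi^2,1]$ either. It stays away from $0$, the only local maximum of $Q(b_0,\cdot)$.

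## VII. SUMMARY

When exact GPS converges at every node and the action sets grow slowly, convergence of finite-horizon GPS-ABT follows from three facts. Overestimates are short-lived, GPS needs only finitely many accurate estimates, and UCB1 selects a well-sampled action only when those estimates are available.

Two questions about the algorithm without a cutoff are not settled here. First, we do not determine the smallest admissible $c_{depth}$. Second, we do not know whether a fixed tie-breaking order makes the recommendation of Compass Search converge in probability along all visits. For Golden Section Search it does, even almost surely (Appendix A).

## Appendix

### A. Golden Section Search

Each vertex has a *bracket* $[l,r]$, which at the root is the whole action interval. Its stencil consists of $x=l+\phi^2(r-l)$ and $y=l+\phi(r-l)$. The child of $x$ has bracket $[l,y]$, and the child of $y$ has bracket $[x,r]$. In either case the winning action belongs to the child's stencil.

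There are $O(2^D)$ actions down to depth $D$. Since $D\le\log_{c_{depth}}n$, the growth condition holds when $c_{depth}>2$.

The following supplement is not needed for Theorem 1.

**Proposition 1:** *Assume the hypotheses of Theorem 1, with no cutoff. Suppose that $b$ uses Golden Section Search, that $Q(b,\cdot)$ is continuous and strictly unimodal, and that ties within a stencil are broken by a fixed order. Then $Q(b,\pi)\to V^*(b)$ almost surely on the event that $b$ is visited infinitely often.*

*Proof:* Every bracket on an exact path contains the maximiser. In the proof of Theorem 1, take $k_0$ so large that $Q(b,\cdot)\ge V^*(b)-\varepsilon$ throughout every such bracket at depth $k_0$. Call the active path down to depth $k_0$ its *top*. For large $n$, each action of $F$ either has $N\ge M$ or is never selected again.

Suppose that at such a visit the top contains an action with $N<M$. By (U1), the selected action also has $N<M$, so it lies outside $F$. The top is then unchanged at the next visit, and by induction forever. All later visits thus select actions with $N<M$. This is impossible, since at most $MK(n)=o(n)$ of the first $n$ visits do so.

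Lemma 2 therefore applies at every late visit. If $\pi$ belongs to the top, then $Q(b,\pi)\ge\hat Q(b,\pi)-\eta\ge V^*(b)-3\varepsilon$. Otherwise $\pi$ lies in the bracket at depth $k_0$, and $Q(b,\pi)\ge V^*(b)-\varepsilon$. ■

### B. Compass Search

The stencil with centre $p\in\mathbb R^d$ and radius $r$ consists of $p$ and those points $p\pm re_j$, $1\le j\le d$, that lie in $A$. The winning action becomes the new centre, and the radius is halved if the winner is $p$.

Starting from $(p_0,r_0)$, every action down to depth $D$ lies in $p_0+2^{-D}r_0\mathbb Z^d$, within distance $(D+1)r_0$ of $p_0$. There are $O((D+1)^d2^{dD})$ such points. Counting vertices instead gives the bound $O((2d+1)^D)$. Hence the growth condition holds when $c_{depth}>\min(2^d,2d+1)$.

With a positive cutoff, all actions lie in one fixed lattice, so a bounded $A$ contains only finitely many of them.
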